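# Finite-copy minimax risk for every homogeneous polynomial energy of a thermal Gaussian state

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a homogeneous polynomial of degree $n$ in any number of variables. We determine, up to absolute constants, the minimax relative squared risk of estimating its normally ordered energy from $N$ copies of a centered thermal Gaussian state with occupation covariance $A\succeq aI$, $a>0$. Collective measurements and arbitrary bias are allowed. The risk has order $\min(1,\lambda_f)$, where $\lambda_f$ is the supremum of the relative quantum Cramér–Rao bound over the allowed covariances. It is asymptotic to $\lambda_f$ when $\lambda_f\to0$ and tends to one when $\lambda_f\to\infty$. If $\lambda_f\to\lambda_*\in(0,\infty)$ and $(1+a^{-1})n/N\to0$, it tends to $1-e^{-\lambda_*}$. The second condition is automatic for fixed $a$ and growing degree, but cannot be dropped in general. Schubr obtained the rate and the fixed-floor critical limit for the worst polynomial. Individual polynomials can be much easier: their copy scales range from $n^2+n/a$ to $n^2+n^2/a$. The proofs use a maximum principle for random rank-one covariance increments and a phase-averaging reduction to a classical exponential family.

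**Keywords.** Quantum estimation; thermal Gaussian states; polynomial functionals; minimax risk; Cramér–Rao bound.
**MSC 2020.** 62C20, 62F12, 81P50.

## 1 Introduction

The normally ordered energy $\operatorname{Tr}\rho f(b)^\dagger f(b)$ describes different optical quantities for different polynomials $f$. A power of one variable gives a factorial photon moment. A product of distinct variables gives a coincidence rate, and a sum of powers gives a multiphoton interference signal. An experimenter knows which polynomial is of interest. We ask how many copies of an unknown thermal state that polynomial requires.

Schubr [15] answered the worst-case version of this question. Under the floor $A\succeq aI$, with $\gamma=1+a^{-1}$, the supremum of the minimax risk over all degree-$n$ polynomials has order $\min(1,\gamma n^2/N)$. For fixed $a$ and $n\to\infty$, this supremum tends to $1-e^{-\lambda}$ when $\gamma n^2/N\to\lambda$. The lower bounds there concern the monomial $z^n$, whose experiment is classical. For other polynomials, [15] gives the optimal unbiased variance at each covariance as a sum of $n$ contraction terms, and leaves the minimax risk undetermined.

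Our main conclusion is that the supremum of the *first* contraction term determines the minimax risk of *every* polynomial up to absolute constants. No relation among the dimension, degree, floor and copy count is assumed. When $N\gg\gamma n$, it determines the risk up to a factor $1+o(1)$. At an individual covariance, the higher contractions can be much larger than the first. The reduction to first order comes from maximizing over the whole model.

**Earlier results and the present increment.** We take the model, the unbiased observable and its variance formula from [15]. Theorems 2.1 and 2.4 below remove the supremum over polynomials from the minimax rate and limits in [15, Theorems 2.3 and 2.4], and Theorem 2.3 adds a uniform finite-copy error bound. The classical experiment with observed Gaussian amplitudes is treated in [16].

Cramér–Rao efficiency for fixed polynomial functionals as $N\to\infty$ is proved in [5]. Sharp first-order minimax risks for smooth scalar thermal functionals appear in [12], and a general quantum local asymptotic minimax theorem appears in [8]. These results keep the model and target fixed. Minimax rates for power sums of growing order of a distribution or density matrix are studied in [17].

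The closest structural result to our upper-bound argument is the dimension-free bosonic Hilbert–Schmidt de Finetti theorem of [11]. It gives an additive approximation, whereas we need multiplicative control of weighted contractions at all orders. Our argument adapts the pinning principle, by which random conditioning weakens correlations [13, 14]. Related forms of that principle appear in stochastic localization [7] and in quantum information [2, 3]. Here the conditioning is implemented by a covariance increment that stays inside the model.

**Measurement class and proof route.** All collective POVMs are allowed. The lower bound uses the exponential family generated by a symmetric logarithmic derivative [1, Chapter 7]. Its states need not commute, and measuring the logarithmic derivative need not be sufficient even asymptotically [9]. We therefore add a random phase. The standard identity between Gaussian dephasing and an unread Gaussian measurement then gives a classical simulation of the kind used in [6]. A Hodges–Lehmann argument [10], based on the Chapman–Robbins inequality [4], completes the bound.

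Section 2 states the results. Section 3 bounds the variance, and Section 4 derives two bounds from the zeros of $f$. Section 5 proves the sharp lower bound. Section 6 assembles the minimax theorems, and Section 7 evaluates them on examples.

## 2 Experiment and main results

Fix integers $d,n,N\ge1$ and $a>0$, and put $\gamma=1+a^{-1}$. The unknown parameter is a Hermitian matrix $A\succeq aI_d$. The observation is $\rho_A^{\otimes N}$, where $\rho_A=\mathbb E|Z\rangle\langle Z|$ is the mixture of coherent states with $Z\sim\mathrm{CN}(0,A)$ and $A=\mathbb EZZ^*$.

Inner products are antilinear in the first argument. Write $f(z)=\langle\xi,z^{\otimes n}\rangle$ with $0\ne\xi\in\operatorname{Sym}^n(\mathbb C^d)$. With $b$ the vector of annihilation operators, the target is

$$F(A)=\operatorname{Tr}\rho_Af(b)^\dagger f(b)=\mathbb E|f(Z)|^2=n!\,\langle\xi,A^{\otimes n}\xi\rangle .$$

The minimax risk of this polynomial is

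$$\mathcal R_f=\mathcal R_f(N,a)=\inf_Y\sup_{A\succeq aI}\mathbb E_A\left(\frac{Y}{F(A)}-1\right)^2,$$

where the infimum covers all real-valued collective POVMs. The zero decision gives $\mathcal R_f\le1$. Since copies can be discarded, $\mathcal R_f$ is nonincreasing in $N$.

Let $\operatorname{Tr}_{>k}$ trace out all tensor factors after the first $k$. For $0\le k\le n$, define the positive operator $G_k(A)$ and the contraction $W_k(A)$ by

$$G_k=\frac{\operatorname{Tr}_{>k}[(I^{\otimes k}\otimes A^{\otimes(n-k)})\xi\xi^*]}{\langle\xi,A^{\otimes n}\xi\rangle},\qquad W_k=\operatorname{Tr}\big[G_kA^{\otimes k}G_k(I+A)^{\otimes k}\big].\tag{1}$$

The derivative of $\log F$ in a direction $H$ is $n\operatorname{Tr}(G_1H)$. Let $\psi$ be the normalization of $(A^{1/2})^{\otimes n}\xi$, and put $R_k=\operatorname{Tr}_{>k}\psi\psi^*$ and $D=I+A^{-1}$. Then

$$R_k=(A^{1/2})^{\otimes k}G_k(A^{1/2})^{\otimes k},\qquad W_k=\operatorname{Tr}(R_k^2D^{\otimes k})\le\gamma^k.\tag{2}$$

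We write $(m)_{\underline k}$ and $(m)^{\overline k}$ for falling and rising factorials. The one result that we import is [15, Theorem 2.1]: there is an observable $T_f$ on $N$ copies, independent of $A$, with mean $F(A)$ and

$$\frac{\operatorname{Var}_A(T_f)}{F(A)^2}=\sum_{k=1}^n\binom nk^2\frac{k!}{(N)^{\overline k}}\,W_k(A).\tag{3}$$

Let $S_f$ be the supremum of (3) over $A\succeq aI$. Adding the variance and squared bias of $T_f/(1+S_f)$, as in [15], gives

$$\mathcal R_f\le \frac{S_f}{1+S_f}.\tag{4}$$

Our results are stated in terms of

$$\kappa_f=\sup_{A\succeq aI}W_1(A),\qquad \lambda_f=\frac{\kappa_fn^2}{N},\qquad \delta=\frac{\gamma n}{N}.$$

The number $n^2W_1(A)/N$ is the quantum Cramér–Rao bound for relative variance at $A$, and it involves only the gradient of $\log F$. Throughout, $c$ and $C$ are positive absolute constants.

**Theorem 2.1 (Minimax order for every polynomial).** *For all $d,n,N\ge1$, $a>0$ and $f\ne0$,*

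$$c\min(1,\lambda_f)\le\mathcal R_f\le C\min(1,\lambda_f).\tag{5}$$

*Moreover,*

$$\max\left(1,\frac1{4na}\right)\le\kappa_f\le\gamma .\tag{6}$$

**Theorem 2.2 (First-order control of the variance).** *If $\delta<1/441$, then*

$$1+S_f\le\exp\left(\frac{\lambda_f}{(1-21\sqrt\delta)^2}\right).\tag{7}$$

**Theorem 2.3 (Uniform risk formula).** *For all $d,n,N\ge1$, $a>0$ and $f\ne0$,*

$$\left|\frac{\mathcal R_f}{1-e^{-\lambda_f}}-1\right|\le C\varepsilon^{1/10},\qquad \varepsilon=\min\left(\frac{\gamma n}{N},\frac{\gamma}{n\kappa_f}\right).\tag{8}$$

**Theorem 2.4 (Phases and critical limit for every polynomial).** *Along any sequence of experiments $(d,n,N,a,f)$, the following statements hold.*

1. *$\mathcal R_f\to0$ if and only if $\lambda_f\to0$, and in that case $\mathcal R_f/\lambda_f\to1$.*
2. *If $\lambda_f\to\infty$, then $\mathcal R_f\to1$.*
3. *If $\lambda_f\to\lambda_*\in(0,\infty)$ and $\delta\to0$, then $\mathcal R_f\to1-e^{-\lambda_*}$ and $S_f\to e^{\lambda_*}-1$.*

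Since $\delta\le\lambda_f\gamma/n$, the extra condition in part 3 holds whenever $\gamma=o(n)$. Proposition 7.1 shows that it cannot be omitted, even for $n\to\infty$. When $\lambda_f$ and $\delta$ are both of order one, we determine the risk only up to constants. The exponent $1/10$ is not claimed to be optimal.

In the proofs we write $\kappa=\kappa_f$ and $\lambda=\lambda_f$.

## 3 Random covariance increments and the variance bound

### 3.1 One rank-one increment

Fix $A\succeq aI$, and let $\psi,R_k,D,W_k$ refer to this covariance. For operators on $k$ tensor factors, put $\|X\|_D^2=\operatorname{Tr}(X^*D^{\otimes k}X)$. This Hilbert norm is multiplicative under tensor products, and $\|R_k\|_D^2=W_k$. We write $\|\cdot\|_2$ for the unweighted Hilbert–Schmidt norm.

Take $g\sim\mathrm{CN}(0,I_d)$ and set

$$\beta=\frac1{2n},\qquad A_g=A^{1/2}(I+\beta gg^*)A^{1/2},\qquad M_0=\frac{F(A_g)}{F(A)}.$$

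Since $A_g\succeq A$, the new covariance is allowed. The next lemma says that if $W_{k+1}$ is much larger than $\kappa W_k$, then this increment increases $W_k$ on average.

**Lemma 3.1.** *We have $\mathbb EM_0\le2$, and there are numbers $\Delta_k\ge0$ such that*

$$\Delta_k^2\le\mathbb E\big[M_0(W_k(A_g)-W_k)\big]+\frac{4k}{n}W_k\qquad(0\le k\le n),\tag{9}$$

$$(n-k)\sqrt{W_{k+1}}\le(n+8k)\sqrt{\kappa W_k}+2n\sqrt{10\gamma}\,\Delta_k\qquad(0\le k<n).\tag{10}$$

*Proof.* Extend the definition of $M_0$ by

$$\begin{aligned}M_k&=\operatorname{Tr}_{>k}\big[(I^{\otimes k}\otimes(I+\beta gg^*)^{\otimes(n-k)})\psi\psi^*\big]\\&=\sum_{l=0}^{n-k}\binom{n-k}{l}\beta^l\operatorname{Tr}_{>k}\big[(I^{\otimes k}\otimes(gg^*)^{\otimes l})R_{k+l}\big].\end{aligned}$$

Then $Y_k:=M_k/M_0=(A^{1/2})^{\otimes k}G_k(A_g)(A^{1/2})^{\otimes k}$. For Hermitian $G$, the trace $\operatorname{Tr}(GPGQ)$ is increasing in each of the positive operators $P$ and $Q$. Hence

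$$\|Y_k\|_D^2\le W_k(A_g).\tag{11}$$

Put $X=gg^*-I$. For Hermitian $H$ and small real $t$, Gaussian tilting and Wick's formula give

$$\mathbb E\big[e^{t\operatorname{Tr}HX}(gg^*)^{\otimes l}\big]=\frac{l!\,e^{-t\operatorname{Tr}H}}{\det(I-tH)}\big((I-tH)^{-1}\big)^{\otimes l}\Pi_l,$$

where $\Pi_l$ projects onto the symmetric tensors. Let $H_i$ denote $H$ acting on factor $i$. The first two derivatives at zero are

$$l!\sum_iH_i\,\Pi_l,\qquad l!\Big[\operatorname{Tr}H^2+\sum_iH_i^2+\Big(\sum_iH_i\Big)^2\Big]\Pi_l .$$

Define $c_r=\sum_l(r)_{\underline l}\beta^l$ and $m_r=\sum_ll\,(r)_{\underline l}\beta^l$. Each $R_j$ is supported on symmetric tensors, so

$$\mathbb EM_k=c_{n-k}R_k,\qquad \mathbb E[X\otimes M_k]=m_{n-k}R_{k+1}\quad(k<n).\tag{12}$$

Since $(n)_{\underline l}\beta^l\le2^{-l}$, we have $\mathbb EM_0=c_n\le2$ and

$$\mathbb E\big[M_0|\operatorname{Tr}HX|^2\big]\le\sum_{l\ge0}(1+l+l^2)2^{-l}\|H\|_2^2=10\|H\|_2^2.\tag{13}$$

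Splitting into Hermitian real and imaginary parts extends (13) to every matrix $H$.

For integers $0\le k\le r\le n$, telescoping gives $0\le(r)_{\underline l}-(r-k)_{\underline l}\le kl\,n^{l-1}$. For $r\ge1$ write $m_r=r\beta\nu_r$, where $\nu_r=\sum_j(j+1)(r-1)_{\underline j}\beta^j\ge1$. Summing the telescoping bound yields

$$0\le c_n-c_{n-k}\le\frac{2k}{n}\quad(k\le n),\qquad 0\le\nu_n-\nu_{n-k}\le\frac{8k}{n}\quad(k<n).\tag{14}$$

Now put $q_k=c_{n-k}/c_n\le1$ and define

$$\Delta_k^2=\mathbb E\big[M_0\|Y_k-q_kR_k\|_D^2\big]=\mathbb E\big[M_0\|Y_k\|_D^2\big]-c_nq_k^2W_k .$$

By (14), $c_n(1-q_k^2)\le4k/n$. Together with (11), this proves (9).

For a scalar random variable $y$, duality, Cauchy–Schwarz and (13) give $\|\mathbb E[M_0Xy]\|_2^2\le10\,\mathbb E[M_0|y|^2]$. Apply this to the coordinates of $Y_k-q_kR_k$ in a $\|\cdot\|_D$-orthonormal basis, and bound the weight on the first factor by $\gamma$. By (12),

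$$\|m_{n-k}R_{k+1}-m_nq_kR_1\otimes R_k\|_D^2=\big\|\mathbb E[M_0X\otimes(Y_k-q_kR_k)]\big\|_D^2\le10\gamma\Delta_k^2.$$

The triangle inequality gives $m_{n-k}\sqrt{W_{k+1}}\le m_n\sqrt{\kappa W_k}+\sqrt{10\gamma}\,\Delta_k$. Divide by $\beta\nu_{n-k}$ and use (14) to obtain (10). □

### 3.2 A maximum principle for all contraction orders

*Proof of Theorem 2.2.* For $t\ge0$, define

$$\pi_k=\frac{(n)_{\underline k}^2\,t^k}{k!},\qquad U(t,A)=\sum_{k=0}^n\pi_kW_k(A),\qquad \overline U(t)=\sup_{A\succeq aI}U(t,A).$$

Formula (3) gives $1+S_f\le\overline U(1/N)$. With a prime denoting the $t$ derivative,

$$U'=\sum_{k<n}\pi_k(n-k)^2W_{k+1},\qquad tU'=\sum_kk\pi_kW_k .$$

Summing (9) with the weights $\pi_k$ gives

$$\sum_k\pi_k\Delta_k^2\le2(\overline U-U)+\frac{4tU'}{n}.$$

Apply Minkowski's inequality to (10) with the same weights. Since $k^2\le nk$ and $\kappa\le\gamma$,

$$\sqrt{U'}\le n\sqrt{\kappa U}+(8+4\sqrt{10})\sqrt{\gamma nt\,U'}+2n\sqrt{20\gamma(\overline U-U)}.$$

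Thus, for $0\le t\le1/N$,

$$(1-21\sqrt\delta)\sqrt{U'}\le n\sqrt{\kappa U}+9n\sqrt{\gamma(\overline U-U)}.\tag{15}$$

Let $\mathcal K$ be the closure of the set of vectors $(W_0(A),\dots,W_n(A))$ with $A\succeq aI$. It is compact by (2). The function $U$ and inequality (15) extend continuously to $\mathcal K$.

Fix $\mu>\kappa n^2/(1-21\sqrt\delta)^2$, and maximize $e^{-\mu t}U$ on $[0,1/N]\times\mathcal K$. At a maximizer with $t>0$, we would have $U=\overline U\ge1$ and $U'\ge\mu U$, contradicting (15). The maximum therefore occurs at $t=0$, where it equals one. Hence $\overline U(1/N)\le e^{\mu/N}$. Decreasing $\mu$ proves (7). □

## 4 Lower bounds from the zeros of the polynomial

To use Theorem 2.2 whenever $\lambda$ is small, we need $\delta\le C\lambda$. This follows by placing a very bright mode near a zero of $f$.

**Lemma 4.1.** *There are a vector $v_0$, a unit vector $v_1$ and an integer $1\le r\le n$ with the following property. For real $\alpha$, put $v=tv_0+\alpha\sqrt a\,v_1$ and $A_{t,\alpha}=aI+vv^*$. Then*

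$$\lim_{t\to\infty}\frac{F(A_{t,\alpha})}{F(A_{t,0})}=P(\alpha):=\sum_{j=0}^r\binom rj\binom{n-r+j}{j}\alpha^{2j}\ge1+n\alpha^2.$$

*Proof.* Write $f=q^rf_1$, with $q$ irreducible and $q\nmid f_1$. Choose $i$ with $\partial_iq\ne0$. Since $q\nmid f_1\partial_iq$, the Nullstellensatz gives a zero $v_0$ of $q$ at which $f_1\partial_iq\ne0$. When $d=1$ this point is $v_0=0$.

The lowest Taylor term of $f(v_0+y)$ is then $c_0\langle v_1,y\rangle^r$, for a unit vector $v_1$ and some $c_0\ne0$. By homogeneity, $f(sv_0+y)$ equals $c_0s^{n-r}\langle v_1,y\rangle^r$ plus lower powers of $s$.

Represent $\mathrm{CN}(0,A_{t,\alpha})$ as $z_0v+\sqrt a\,g$, where $z_0$ and $g$ are independent standard complex Gaussians. With $z_1=\langle v_1,g\rangle$,

$$\frac{F(A_{t,\alpha})}{|c_0|^2a^rt^{2(n-r)}}\longrightarrow\mathbb E|z_0|^{2(n-r)}|\alpha z_0+z_1|^{2r}=\sum_{j=0}^r\binom rj^2(n-r+j)!\,(r-j)!\,\alpha^{2j}.$$

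Divide by the value at $\alpha=0$. The coefficient of $\alpha^2$ becomes $r(n-r+1)\ge n$. □

*Proof of (6).* The upper bound is (2). Next take a unit vector $w$ with $f(w)\ne0$, and let $A=aI+tww^*$. As $t\to\infty$, $R_1\to ww^*$, so $\kappa\ge1$.

Along the family of Lemma 4.1, $\|G_1v\|^2\le\operatorname{Tr}(G_1A_{t,\alpha}G_1)\le\kappa$. Therefore

$$|\partial_\alpha\log F(A_{t,\alpha})|=2n\sqrt a\,|\operatorname{Re}\langle v_1,G_1v\rangle|\le2n\sqrt{a\kappa}.$$

The limit $\log P$ satisfies the same Lipschitz bound. At $\alpha=n^{-1/2}$ we have $P\ge2$ and $\alpha P'\ge2(P-1)\ge P$. Thus $\sqrt n\le2n\sqrt{a\kappa}$, which completes (6). □

In particular,

$$\gamma\le5n\kappa,\qquad \delta\le5\lambda.\tag{16}$$

**Lemma 4.2.** *Every $f\ne0$ satisfies $\mathcal R_f\ge1-5(Na/n)^{1/3}$.*

*Proof.* Put $p=(Na/n)^{1/3}$ and choose $\alpha>0$ with $n\alpha^2=1/p$. For large $t$, the targets $F_0=F(A_{t,0})$ and $F_1=F(A_{t,\alpha})$ have ratio $\varrho=F_1/F_0\ge1/p$.

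Couple the two coherent mixtures using the same $z_0,g$ in each copy. Coherent states with amplitude difference $w$ have trace distance $(1-e^{-\|w\|^2})^{1/2}\le\|w\|$. By convexity, the two $N$-copy states have trace distance at most $\alpha\sqrt{Na}=p$.

As in [15, (26)], minimizing a quadratic shows that every real $y$ satisfies

$$\frac{(y/F_0-1)^2+\varrho\,(y/F_1-1)^2}{1+\varrho}\ge\left(\frac{\varrho-1}{\varrho+1}\right)^2\ge1-4p .$$

Integrate over the common part of the two decision laws, which has mass at least $1-p$. □

## 5 Phase averaging and the sharp lower bound

**Proposition 5.1.** *Put $\omega=\gamma/\sqrt{\kappa N}$. For all $d,n,N,a$ and $f\ne0$,*

$$\mathcal R_f\ge1-e^{-\lambda}-C\lambda\,\omega^{1/5}.\tag{17}$$

Set $\eta=\omega^{1/5}$. We may assume that $\eta\le1/8$ and $\eta\sqrt\lambda\le1/8$, since otherwise $8\lambda\eta\ge\min(1,\lambda)$ and (17) is trivial. Put

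$$L=\eta^{-2},\qquad u=4L\omega=4\eta^3,\qquad \sigma=(\kappa N)^{-1/2},\qquad \ell=\sqrt{\gamma\kappa}.$$

These quantities satisfy

$$n\kappa\sigma=\sqrt\lambda,\qquad \ell\sigma\le\omega,\qquad n\ell^2\sigma^2=\omega\sqrt\lambda,\qquad u\le1/128.\tag{18}$$

### 5.1 A two-parameter subfamily

Choose $A_*\succeq aI$ with $W_1(A_*)\ge e^{-u}\kappa$, and let $A=e^{2u}A_*$. Scaling leaves $R_1$ unchanged, so $e^{-3u}\kappa\le W_1(A)\le\kappa$. Write $G=G_1(A)$, $R=R_1(A)$ and $D=I+A^{-1}$. For complex $z$ with $0\le\operatorname{Re}z\le4L\sigma$, define

$$Q_z=e^{zG/2}D^{-1}e^{\bar zG/2},\qquad A_z=(Q_z^{-1}-I)^{-1}.$$

Thus $A_0=A$.

**Lemma 5.2.** *Throughout this strip, $A_z$ is well defined, $A_z\succeq aI$, and*

$$J(z):=\operatorname{Tr}[GA_zG(I+A_z)]\le e^{4u}\kappa.\tag{19}$$

*The function $h(x,y)=\lambda^{-1/2}\log\big(F(A_{\sigma(x+iy)})/F(A)\big)$ satisfies*

$$|h(x,y)-x|\le100\eta+\eta^2y^2\qquad(L\le x\le3L,\ y\in\mathbb R).\tag{20}$$

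*Proof.* Put $K=A^{-1}R$ and $H=(DR+RD)/2$. Both have operator norm at most $\ell$, because $A^{-2}\preceq D^2\preceq\gamma D$. For real $s$,

$$B_s:=A^{1/2}(Q_s^{-1}-I)A^{1/2}=e^{-sK^*/2}(I+A)e^{-sK/2}-A .$$

Hence $B_0=I$ and $B_s'=-e^{-sK^*/2}He^{-sK/2}$. For $0\le s\le4L\sigma$ we have $s\ell\le u$, and integration gives

$$\|B_s-I\|\le e^u-1,\qquad \|B_s-I+sH\|\le s^2\ell^2.\tag{21}$$

It follows that $A_s=A^{1/2}B_s^{-1}A^{1/2}$ lies between $e^{-2u}A\succeq aI$ and $e^{2u}A$. This proves the floor and (19) on the real segment. The matrix $A_{s+i\phi}$ is the conjugate of $A_s$ by the unitary $e^{i\phi G/2}$, which commutes with $G$. Both claims therefore hold on the whole strip.

Jensen's inequality, $-\log B_s\succeq I-B_s$ and (21) give

$$\log\frac{F(A_s)}{F(A)}=\log\langle\psi,(B_s^{-1})^{\otimes n}\psi\rangle\ge n\operatorname{Tr}R(I-B_s)\ge n\big(sW_1(A)-s^2\ell^2\big).$$

At $s=4L\sigma$, relations (18) turn this into

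$$h(4L,0)\ge4L(e^{-3u}-u)\ge4L(1-4u).\tag{22}$$

The derivative of $A_z$ in a complex direction $\zeta$ is

$$\tfrac12\big[\zeta(I+A_z)GA_z+\bar\zeta A_zG(I+A_z)\big].\tag{23}$$

The corresponding derivative of $\log F(A_z)$ is $n\operatorname{Re}\big(\zeta\operatorname{Tr}[G_1(A_z)(I+A_z)GA_z]\big)$. By Cauchy–Schwarz, its absolute value is at most $n|\zeta|\sqrt{W_1(A_z)J(z)}\le n|\zeta|\kappa e^{2u}$. Thus $h$ is $e^{2u}$-Lipschitz.

For $L\le x\le3L$, compare $(x,y)$ with the two endpoints of the real segment. Using $h(0,0)=0$ and (22),

$$4L(1-4u)-e^{2u}\Big(4L-x+\frac{y^2}{2L}\Big)\le h(x,y)\le e^{2u}\Big(x+\frac{y^2}{2L}\Big).$$

Since $e^{2u}\le1+3u\le2$, we obtain $|h-x|\le25Lu+y^2/L$, which is (20). □

### 5.2 An exact classical reduction

Let $y\sim\mathrm N(0,\eta^{-1})$, and define $\bar\rho_x=\mathbb E_y\,\rho_{A_{\sigma(x+iy)}}^{\otimes N}$ for $0\le x\le4L$.

**Lemma 5.3.** *For every real-valued POVM, there is an exponential family of laws*

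$$dP_x=e^{x\theta-\Psi(x)}\,dP_0,\qquad \Psi''\le1+2\eta\qquad(0\le x\le4L),$$

*on pairs $(\theta,Y)$, whose $Y$-marginal is the outcome law of the POVM in the state $\bar\rho_x$.*

*Proof.* Put $\rho=\rho_A^{\otimes N}$, and let $\widehat G$ be the additive second quantization of $\sigma G\otimes I_N$. On the $m$-photon sector, $\rho_{A_z}^{\otimes N}$ is the restriction of $\det(I+A_z)^{-N}(Q_z\otimes I_N)^{\otimes m}$. Consequently, sector by sector,

$$\rho_{A_{\sigma(x+iy)}}^{\otimes N}=\frac{e^{(x+iy)\widehat G/2}\rho\,e^{(x-iy)\widehat G/2}}{\mathcal Z(x)},\qquad \mathcal Z(x)=\left(\frac{\det(I+A_{\sigma x})}{\det(I+A)}\right)^N.$$

By (23), $(\log\mathcal Z)'=N\sigma\operatorname{Tr}(GA_{\sigma x})$ and $(\log\mathcal Z)''=N\sigma^2J(\sigma x)\le e^{4u}$.

Work in a Fock basis diagonalizing $\widehat G$. The entry of $\bar\rho_x$ between eigenvalues $\mu$ and $\mu'$ equals that of $\rho$ multiplied by

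$$\mathcal Z(x)^{-1}\exp\Big(\frac{x(\mu+\mu')}2-\frac{(\mu-\mu')^2}{8\eta}\Big).$$

If $\varphi$ is the $\mathrm N(0,\eta)$ density, completing the square gives

$$\int e^{x\theta}\sqrt{\varphi(\theta-\mu)\varphi(\theta-\mu')}\,d\theta=\exp\Big(\frac{\eta x^2}2+\frac{x(\mu+\mu')}2-\frac{(\mu-\mu')^2}{8\eta}\Big).$$

Set $E_\theta=\varphi(\theta-\widehat G)^{1/2}$ and $\Psi(x)=\log\mathcal Z(x)+\eta x^2/2$. Comparing entries shows that

$$\bar\rho_x=\int e^{x\theta-\Psi(x)}E_\theta\rho E_\theta\,d\theta .$$

The integrand is positive and its trace integrates to one, so the integral converges in trace norm. For a POVM $\mathsf M$, take $P_0(d\theta,dY)=\operatorname{Tr}[E_\theta\rho E_\theta\mathsf M(dY)]\,d\theta$. Finally, $\Psi''\le e^{4u}+\eta\le1+2\eta$. □

### 5.3 Estimating an exponential target

**Lemma 5.4.** *Let $dP_x=e^{x\theta-\Psi(x)}dP_0$, let $b,\mathcal I>0$, and put $x_j=x_0+jb/\mathcal I$. Suppose that $m\ge1$ is an integer and that, on $[x_0,x_{m+1}]$,*

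$$\Psi''\le\mathcal I,\qquad \mathbb E_x(Ye^{-bx}-1)^2\le r .$$

*Then $r\ge1-e^{-b^2/\mathcal I}-4\sqrt r/m$.*

*Proof.* Put $\mu=b^2/\mathcal I$ and $t_j=e^{-bx_j}\mathbb E_{x_j}Y$, so that $|t_j-1|\le\sqrt r$. For $0\le j<m$, Cauchy–Schwarz with the likelihood ratio gives

$$(\mathbb E_{x_{j+1}}Y)^2\le e^{\Psi(x_{j+2})-2\Psi(x_{j+1})+\Psi(x_j)}\,\mathbb E_{x_j}Y^2\le e^{\mu}\,\mathbb E_{x_j}Y^2.$$

Thus $e^{-2bx_j}\mathbb E_{x_j}Y^2\ge e^\mu t_{j+1}^2$, and

$$r\ge e^\mu t_{j+1}^2-2t_j+1\ge1-e^{-\mu}+2(t_{j+1}-t_j).$$

Average over $j$. The last term telescopes. □

*Proof of Proposition 5.1.* It suffices to consider a decision $Y$ with maximal risk $r\le\min(1,\lambda)$. By (20), on $L\le x\le3L$,

$$\sqrt\lambda\,|h(x,y)-x|\le\Xi:=\eta\sqrt\lambda\,(100+\eta y^2).$$

Here $\eta y^2$ is the square of a standard real Gaussian. Since $8\eta\sqrt\lambda\le1$, convexity gives

$$\chi:=\|e^\Xi-1\|_{L^2}\le8\eta\sqrt\lambda\,\big\|e^{(100+\eta y^2)/8}-1\big\|_{L^2}\le C\eta\sqrt\lambda .$$

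For $z=\sigma(x+iy)$, write

$$\frac{Ye^{-\sqrt\lambda x}}{F(A)}-1=e^{\sqrt\lambda(h-x)}\Big(\frac{Y}{F(A_z)}-1\Big)+\big(e^{\sqrt\lambda(h-x)}-1\big).$$

Every $A_z$ is allowed, so the risk bound $r$ holds conditionally on $y$. By Minkowski's inequality, the left side has mean square under $\bar\rho_x$ at most

$$\tilde r:=(\sqrt r+2\chi)^2\le r+C\eta\lambda\le C\lambda .$$

Apply Lemmas 5.3 and 5.4 to $Y/F(A)$, with $b=\sqrt\lambda$, $\mathcal I=1+2\eta$, $x_0=L$ and $m=\lfloor2L/\sqrt\lambda\rfloor-1$. Then $x_{m+1}\le3L$ and $m\ge L/\sqrt\lambda$. We obtain

$$r+C\eta\lambda\ge\tilde r\ge1-e^{-\lambda/(1+2\eta)}-C\eta^2\lambda\ge1-e^{-\lambda}-C\eta\lambda .$$

This proves (17). □

## 6 Minimax bounds and asymptotic phases

### 6.1 The uniform formula

We prove Theorem 2.3. Put $\vartheta=\gamma/(n\kappa)$, so that $\vartheta\le5$ by (16). Then

$$\varepsilon=\vartheta\min(1,\lambda),\qquad \delta=\vartheta\lambda,\qquad \omega^2=\vartheta^2\lambda .$$

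Fix a sufficiently small absolute $\varepsilon_0>0$. If $\varepsilon\ge\varepsilon_0$, then $\lambda\ge\varepsilon_0/5$, and (8) follows from $0\le\mathcal R_f\le1$. Assume now that $\varepsilon<\varepsilon_0$, and put $\Lambda=\log(1/\varepsilon)$.

Suppose first that $\lambda\le2\Lambda$. Then $\delta\le2\varepsilon\Lambda$ is small. Equations (4) and (7), with concavity of $1-e^{-t}$, give

$$\frac{\mathcal R_f}{1-e^{-\lambda}}\le(1-21\sqrt\delta)^{-2}\le1+C\varepsilon^{1/10}.$$

Proposition 5.1 bounds the same ratio below by $1-C\max(1,\lambda)\omega^{1/5}$. If $\lambda\le1$, then $\omega^2\le5\varepsilon$. If $1<\lambda\le2\Lambda$, then $\omega^2\le2\varepsilon^2\Lambda$. In both cases the error is at most $C\varepsilon^{1/10}$.

If $\lambda>2\Lambda$, increase the copy count to $N'=\lceil\kappa n^2/(2\Lambda)\rceil$. The new value of $\lambda$ lies in $[\Lambda,2\Lambda]$, and $\varepsilon$ is unchanged. The preceding case gives

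$$1\ge\mathcal R_f(N,a)\ge\mathcal R_f(N',a)\ge1-C\varepsilon^{1/10}.$$

Since $e^{-\lambda}\le\varepsilon^2$, this proves (8). □

### 6.2 The minimax order

Since $\varepsilon\le5\lambda$, Theorem 2.3 gives an absolute $\lambda_0>0$ such that $\lambda/2\le\mathcal R_f\le2\lambda$ whenever $\lambda\le\lambda_0$. For $\lambda>\lambda_0$, use $N'=\lceil\kappa n^2/\lambda_0\rceil$ copies. The new value of $\lambda$ lies in $[\lambda_0/2,\lambda_0]$, so monotonicity gives $\lambda_0/4\le\mathcal R_f(N,a)\le1$. This proves (5) and completes Theorem 2.1. □

### 6.3 The three phases

Part 1 of Theorem 2.4 follows from (5), (8) and $\varepsilon\le5\lambda$. In part 3, the risk limit follows from $\varepsilon\le\delta$. Inequalities (4) and (7) then give the limit of $S_f$.

For part 2, it suffices to treat subsequences on which $\vartheta$ converges. If $\vartheta\to0$, apply (8). Otherwise $\gamma n/N=\vartheta\lambda\to\infty$. Also $\gamma\to\infty$, because $\lambda\le\kappa n^2\le\gamma^2/\vartheta^2$. Hence $n/(Na)=(\gamma-1)n/N\to\infty$, and Lemma 4.2 applies. □

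## 7 Worked examples and copy requirements

By Theorem 2.1, the number of copies necessary and sufficient for risk $r$ has order $\kappa_fn^2/r$, for all $r$ below an absolute constant. We now evaluate $\kappa_f$ in several cases.

### 7.1 Few modes make all polynomials equally hard

Put $s=n^{-1}\log\binom{n+d-1}{n}$. For every $f\ne0$ and $\tau>s$,

$$\kappa_f\ge\gamma e^{-\tau}(1-s/\tau)^2.\tag{24}$$

Indeed, the spherical average of $|\langle w^{\otimes n},\xi\rangle|^2/\|\xi\|^2$ is $e^{-ns}$. Choose a unit vector $w$ attaining at least this value, and put $A(t)=a\exp(tww^*)$. Then $F(A(\tau))/F(A(0))\ge e^{n(\tau-s)}$. The derivative of $\log F(A(t))$ is $n\langle w,R_1w\rangle$, so $\langle w,R_1w\rangle\ge1-s/\tau$ at some $t\in[0,\tau]$. There $w$ is an eigenvector of $D$ with eigenvalue at least $\gamma e^{-\tau}$. This proves (24).

If $d=o(n)$, then $s\to0$, and hence $\kappa_f/\gamma\to1$ and $\varepsilon\to0$. Theorem 2.3 gives

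$$\mathcal R_f=(1+o(1))\big(1-e^{-\gamma n^2/N}\big)$$

uniformly over all nonzero $f$, all floors and all copy counts.

For $d\le n$ we have $s\le\log4$, and $\tau=\log16$ gives $\kappa_f\ge\gamma/64$. This covers $f=z_1\cdots z_n$. At a fixed isotropic covariance, $N\gg n$ copies make its unbiased relative variance small [15, Section 7.5]. Its minimax copy scale is nevertheless $\gamma n^2$.

### 7.2 Power sums

Let $f=z_1^n+\dots+z_d^n$. For $A=I+B$ with $B\succeq0$, put $w_k(A)=\operatorname{Tr}(G_k^2A^{\otimes k})$ and $\Sigma=\sum_{i,j}A_{ij}^n$. Define

$$p_0=\Sigma^{-1}\sum_{i,j}B_{ij}^n,\qquad p_k=\Sigma^{-1}\binom nk\sum_iB_{ii}^{n-k}\quad(1\le k\le n),$$

with $0^0=1$. These numbers are nonnegative and sum to one, and $\Sigma\ge d$. We claim that

$$\sqrt{w_k(A)}\le\sqrt{p_k\,(p_0+k/n)\Big/\binom nk}+d^{-k/(2n)}\qquad(1\le k\le n).\tag{25}$$

Formula (1) gives $G_k=\Sigma^{-1}\sum_{i,j}A_{ji}^{n-k}(e_ie_j^*)^{\otimes k}$. Split $G_k=G'+G''$, where $G'$ has $B_{ji}^{n-k}$ in place of $A_{ji}^{n-k}$. The Schur product theorem gives $G'\succeq0$, while $G''$ is diagonal and nonnegative. Direct expansion yields

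$$\operatorname{Tr}G'=\frac{p_k}{\binom nk},\qquad \operatorname{Tr}(G'A^{\otimes k})=p_0+\sum_{j=1}^kp_j\frac{\binom kj}{\binom nj}\le p_0+\frac kn .$$

Also $\operatorname{Tr}(G''A^{\otimes k})\le\operatorname{Tr}R_k=1$. The entry of $G''$ at $e_i^{\otimes k}$ is therefore at most $\min(A_{ii}^{-k},A_{ii}^{n-k}/d)\le d^{-k/n}$. For $X\succeq0$ we have $\operatorname{Tr}(X^2A^{\otimes k})\le\|X\|\operatorname{Tr}(XA^{\otimes k})$. Apply this to $G'$ and $G''$ and use the triangle inequality to obtain (25).

Since $W_1(aA)\le1+w_1(A)/a$, the case $k=1$ gives the upper bound in

$$\Big(\frac n{n+1}\Big)^2\Big(1+\frac{(nd)^{-1/n}}a\Big)\le\kappa_f\le1+\frac{\big(n^{-1/2}+d^{-1/(2n)}\big)^2}{a}.\tag{26}$$

For the lower bound, use the covariance $a\operatorname{diag}((nd)^{1/n},1,\dots,1)$, at which $(R_1)_{11}\ge n/(n+1)$.

Together with (6), this shows that the copy scale of the power sum is

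$$\kappa_fn^2\asymp n^2+\frac na+\frac{n^2}{a\,d^{1/n}}$$

for all $d,n,a$, with absolute constants. It attains the order of the lower bound in (6) once $d\ge n^n$. For such $d$ and $a\le1/n$, it needs a factor of order $n$ fewer copies than the monomial.

For fixed $a$, suppose that $n\to\infty$, $d^{1/n}\to b\in[1,\infty]$ and $n^2/N\to\mu\in(0,\infty)$. Then (26) and Theorem 2.4 give

$$\mathcal R_f\longrightarrow1-\exp\Big[-\Big(1+\frac1{ab}\Big)\mu\Big].$$

Thus every critical constant between $1$ and $\gamma$ occurs.

### 7.3 The boundary of the exponential limit

**Proposition 7.1.** *For each $\lambda_*\in(0,1/8]$, there is a sequence of power-sum experiments with $n\to\infty$, $\lambda_f\to\lambda_*$ and $\delta\to4\lambda_*$, for which*

$$\limsup\mathcal R_f\le\frac{\lambda_*}{1+\lambda_*}<1-e^{-\lambda_*}.$$

*Proof.* Put $t=4\lambda_*\le1/2$. First fix $n$, set $a=n/(Nt)$, and let $N,d\to\infty$. For $A\succeq I$,

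$$a^kW_k(aA)=\operatorname{Tr}\big[R_k^2(aI+A^{-1})^{\otimes k}\big]\le w_k(A)+(1+a)^k-1.$$

By (3) and (25), the relative variance at $aA$ is at most

$$\sum_{k=1}^nt^kp_k\Big(p_0+\frac kn\Big)+o(1)\le t\Big(\frac14+\frac1n\Big)+o(1),$$

uniformly in $A$. Here we used $p_0(1-p_0)\le1/4$ and $kt^k\le t$. On the other hand, (3) and (6) give $S_f\ge\lambda_f\ge t/4$.

Choose $N$ and $d$ sufficiently large for each $n$, and let $n\to\infty$. Then $S_f$ and $\lambda_f$ both tend to $\lambda_*$, while $\delta=t+n/N\to t$. Inequality (4) finishes the proof. □
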